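# Safety and co-safety beyond discrete time: temporal characterizations and a linear-size first-order normal form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cimatti, Geatti, Gigante, Montanari and Tonetta proved that, over ω-words, the first-order definable co-safety languages are exactly those of the fragments coSafetyFO and coSafetyLTL. Their theorem is confined to discrete time and does not bound the size of the coSafetyFO formula. We strengthen it in both respects.

We work over any *time domain*: a class of labelled linear orders, with a first and no last position, that is closed under taking suffixes and under attaching a prefix of one member to another member. Examples are the signals over the non-negative reals, the signals over the non-negative rationals, and the class of all such orders. Over every time domain, the first-order definable co-safety languages are exactly those of coSafetyFO, and exactly those of a positive temporal logic with two future modalities and their mirror images. Over Dedekind-complete domains, *until* and three local modalities suffice, and over the reals none of these four can be dropped.

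If the domain is also closed under repeating a prefix forever, as are all the above examples, then every first-order formula defining a co-safety language has an equivalent coSafetyFO formula of linear size. In contrast, translating coSafetyFO into LTL is nonelementary already over ω-words. All results dualize to safety.

## 1. Introduction

First-order logic (FO) is the usual yardstick for temporal logics. Kamp [Kam68] showed that *until* and *since* have the power of FO over all Dedekind-complete orders, which include the natural numbers, the ordinals and the reals. Stavi added two modalities and obtained the same result for all linear orders [GHR94, Rab18]. Over the natural numbers, the future modalities of Linear Temporal Logic (LTL) are enough [GPSS80].

A language is *co-safety* if each of its members has a prefix that guarantees membership, and *safety* if its complement is co-safety. Such languages allow verification to be carried out on prefixes [KV01], so one would like a syntax that expresses all of them and nothing else.

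Over ω-words this is well understood. Thomas [Tho88] gave a first-order syntax, and Chang, Manna and Pnueli [CMP92] a temporal one, coSafetyLTL. Cimatti et al. [CGG+23] introduced coSafetyFO and proved

$$[\![\mathrm{LTL}]\!]\cap\mathrm{coSAFETY}=[\![\mathrm{coSafetyFO}]\!]=[\![\mathrm{coSafetyLTL}]\!].\tag{1}$$

Related work has studied the size of temporal formulas [BLS22, GMM24, AGG+26] and applications to trees [BDM+26], always in discrete time. To our knowledge, no analogue of (1) was known for dense or transfinite time, and no elementary bound was known for rewriting a first-order formula into coSafetyFO.

Our contribution has three parts.

The first part concerns size. We give one syntactic translation $\varphi\mapsto\varphi^\sharp$ from FO into coSafetyFO with $|\varphi^\sharp|=O(|\varphi|)$. It preserves the language of $\varphi$ whenever that language is co-safety, over every time domain in which prefixes can be repeated forever (Theorem 4.4). This improves (1) already over ω-words. The earlier routes pass through an automaton or a temporal formula, whose size is nonelementary in that of a first-order input.

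The second part extends (1) to the linear orders covered by the theorems of Kamp and Stavi. We prove it for every time domain, with a suitable temporal logic in place of coSafetyLTL (Theorem 5.8). The choice of logic needs care. Over the reals, the future fragment of FO has no finite basis of future modalities [HR03]. Over all linear orders, there is no finite basis even for the fragment that may look at the arbitrarily recent past [Rab15]. Our logic for Dedekind-complete time looks only at the arbitrarily recent past, while our logic for general time has proper past modalities.

The third part shows two limits. Over the reals, each of the four modalities we use is necessary. Over ω-words, coSafetyFO has no elementary translation into LTL, which answers a question of [CGG+23].

Section 2 fixes notation and states the known results we use. Section 3 defines the logics and proves that they express only co-safety languages. Sections 4 and 5 prove the two main theorems. Section 6 contains the third part and credits the techniques we borrow, and Section 7 lists open questions.

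## 2. Preliminaries

Fix a finite set $\Sigma$ of proposition letters. A *word* is a nonempty linear order of *positions*, each labelled by a subset of $\Sigma$. Isomorphic words are identified. Concatenation is ordered sum, and $u^\omega=uuu\cdots$.

A *trace* is a word with a least position $0$ and no greatest position. Its *prefixes* are the words $\sigma[0,t)$ with $t>0$, and its *suffixes* are the words $\sigma[t,\infty)$.

A *gap* of a word is a division of its positions into a nonempty lower part without a maximum and a nonempty upper part without a minimum. A word without gaps is *Dedekind complete*. A *site* is a position or a gap. Sites are linearly ordered, and every nonempty set of sites that is bounded below has an infimum. For sites $a\le b$, we write $(a,b)$ for the set of *positions* strictly between them. This set is infinite if $a<b$ and one of the two is a gap.

**Definition 2.1 (Time domain).** A *time domain* is a class $\mathcal C$ of traces such that:

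- (T1) every suffix of a member of $\mathcal C$ is in $\mathcal C$;
- (T2) if $u$ is a prefix of a member of $\mathcal C$ and $\rho\in\mathcal C$, then $u\rho\in\mathcal C$.

It is *looping* if, in addition:

- (T3) if $u$ is a prefix of a member of $\mathcal C$, then $u^\omega\in\mathcal C$.

It is *Dedekind complete* if all its members are.

The traces over $\mathbb N$ (the ω-words) form a looping time domain, as do those over $\mathbb R_{\ge0}$ and those over $\mathbb Q_{\ge0}$. Further looping domains are the finitely variable real signals, all well-ordered traces, all Dedekind-complete traces, and all traces. The traces over the ordinal $\omega^2$ form a time domain that is not looping.

**Definition 2.2 (Co-safety and safety).** A language $L\subseteq\mathcal C$ is *co-safety* if every $\sigma\in L$ has a prefix $u$ such that $u\rho\in L$ for all $\rho\in\mathcal C$. It is *safety* if $\mathcal C\setminus L$ is co-safety. We write $\mathrm{coSAFETY}_{\mathcal C}$ and $\mathrm{SAFETY}_{\mathcal C}$ for the two classes.

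Over ω-words this is the usual definition. By (T1) and (T2), if a prefix of $\sigma$ has the stated property, then so does every longer prefix of $\sigma$.

FO has the symbols $<$ and $=$, a unary predicate $P$ for each $p\in\Sigma$, and the connectives $\neg,\wedge,\vee$. The size $|\varphi|$ is the number of symbols, each variable or predicate counting as one.

A formula $\varphi(x)$ defines the language $L_{\mathcal C}(\varphi)=\{\sigma\in\mathcal C:\sigma\models\varphi(0)\}$. Temporal formulas are also evaluated at $0$. We write $[\![\mathrm L]\!]_{\mathcal C}$ for the class of languages definable in a logic L. In FO we may work with sentences, replacing $\varphi(x)$ by $\exists x(\neg\exists y\,(y<x)\wedge\varphi(x))$.

We write $u\equiv_k v$ if two words, possibly with distinguished positions, satisfy the same formulas of quantifier rank at most $k$. Equivalently, Duplicator wins the $k$-round Ehrenfeucht–Fraïssé game on them.

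**Proposition 2.3 (see [Ros82]).**

1. For a fixed number of distinguished positions, $\equiv_k$ has finitely many classes, each definable in FO.
2. Replacing the summands of an ordered sum by $\equiv_k$-equivalent ones preserves its $\equiv_k$-class. The summands may contain distinguished positions.
3. If $u\equiv_k v$ with $k\ge1$, then for every position $s$ of $u$ there is a position $s'$ of $v$ with $(u,s)\equiv_{k-1}(v,s')$.

All modalities below are strict. The formula $\alpha\,\mathsf U\,\gamma$ holds at $t$ if some $s>t$ satisfies $\gamma$ and $\alpha$ holds throughout $(t,s)$. A bar denotes the mirror image of a modality, obtained by reversing the order, so $\overline{\mathsf U}$ is *since*. We use three local modalities:

- $\mathsf K^+\alpha$ holds at $t$ if $t$ is not last and $\alpha$ holds somewhere in $(t,s)$ for every $s>t$;
- $\mathsf K^-\alpha$ is its mirror image;
- $\Gamma^-\alpha=\alpha\,\overline{\mathsf U}\,\top$ holds at $t$ if $\alpha$ holds throughout $(s,t)$ for some $s<t$.

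The clauses for $\mathsf K^+$ and $\mathsf K^-$ also make sense when $t$ is a gap, and we use them there too.

Stavi's modality $\alpha\,\mathsf U^s\beta$ holds at $t$ if there is a gap $g>t$ such that $\alpha$ holds throughout $(t,g)$, $\mathsf K^+\neg\alpha$ holds at $g$, and $\beta$ holds throughout $(g,s)$ for some $s>g$.

**Proposition 2.4 (Stavi; see [Rab18, Theorem 2.3]).** Every FO formula with one free variable is equivalent, over all words, to a formula built from letters, Boolean connectives, $\mathsf U$, $\mathsf U^s$ and their mirror images.

**Proposition 2.5 (Pardo and Rabinovich [PR16]; see also [Rab14, Section 7]).** For every FO sentence $\psi$ there is a formula $\varphi$, built from letters, Boolean connectives, $\mathsf U$ and $\Gamma^-$, such that $W\models\psi$ iff $W,0\models\varphi$ for every Dedekind-complete word $W$ with a least position $0$.

The cited theorem translates every future FO formula into the logic with $\mathsf U$ and the modality $\neg\Gamma^-\neg$. Proposition 2.5 is its instance for $\psi$ relativized to $[x,\infty)$.

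## 3. coSafetyFO and coSafetyTL

The first-order fragment is taken unchanged from [CGG+23].

**Definition 3.1 (coSafetyFO).** The formulas of coSafetyFO are given by

$$\begin{aligned}\varphi::={}&x<y\mid x=y\mid x\ne y\mid P(x)\mid\neg P(x)\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\\ &\mid\exists y(x<y\wedge\varphi)\mid\forall y(x<y<z\to\varphi).\end{aligned}$$

Negated comparisons are available, since $\neg(x<y)$ is equivalent to $y<x\vee y=x$.

For the temporal logic we need two-phase versions of *until* and of *strong release*. An *$(\alpha,\beta)$-pair* consists of positions $q\le q'$ such that $\alpha$ holds at $q$ and $\beta$ holds at $q'$.

- $\mathsf U(\alpha,\beta,\gamma)$ holds at $t$ if there is a *witness* $s>t$, that is, a position satisfying $\gamma$ such that $(t,s)$ contains no $(\neg\alpha,\neg\beta)$-pair. Thus $(t,s)$ consists of an $\alpha$-phase followed by a $\beta$-phase, either of which may be empty.
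- $\mathsf M(\alpha,\beta,\gamma)$ holds at $t$ if there is an $(\alpha,\beta)$-pair after $t$, and $\gamma$ holds at every $s>t$ for which $(t,s)$ contains no such pair.

Both modalities are monotone in all arguments, and

$$\mathsf M(\alpha,\beta,\gamma)\text{ holds at }t\iff\text{there is an }(\alpha,\beta)\text{-pair after }t\text{ and }\mathsf U(\neg\alpha,\neg\beta,\neg\gamma)\text{ fails at }t.\tag{2}$$

We identify $\alpha\,\mathsf U\,\gamma$ with $\mathsf U(\alpha,\alpha,\gamma)$ and write $\alpha\,\mathsf M\,\gamma$ for $\mathsf M(\alpha,\alpha,\gamma)$. Then $\mathsf K^+\alpha=\alpha\,\mathsf M\,\bot$ and $\mathsf K^-\alpha=\alpha\,\overline{\mathsf M}\,\bot$.

**Definition 3.2 (coSafetyTL).** The logic coSafetyTL is generated from $\top,\bot,p,\neg p$ by $\wedge,\vee$ and the modalities $\mathsf U,\mathsf M,\overline{\mathsf U},\overline{\mathsf M}$. Its fragment $\mathrm{coSafetyTL_c}$ allows only binary $\mathsf U$, $\mathsf K^+$, $\mathsf K^-$ and $\Gamma^-$.

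For the rest of the section, $\mathcal C$ is any time domain.

**Lemma 3.3.** $[\![\mathrm{coSafetyTL}]\!]_{\mathcal C}\subseteq[\![\mathrm{coSafetyFO}]\!]_{\mathcal C}$.

*Proof.* Reserve a variable $x$ for the position $0$. Then coSafetyFO expresses $\exists y\,\chi(y)$ as $\chi(x)\vee\exists y(x<y\wedge\chi(y))$. It expresses $\forall y\le z\ \chi(y)$ as $\chi(x)\wedge\chi(z)\wedge\forall y(x<y<z\to\chi(y))$.

In negation normal form, the semantic clauses of $\mathsf U$, $\overline{\mathsf U}$ and $\overline{\mathsf M}$ need only these quantifiers, comparisons, and positive occurrences of the arguments. The same holds for $\mathsf M$: once a pair $q\le q'$ after $t$ has been chosen, only the positions $s\le q'$ need to be checked. The lemma follows by structural induction. ∎

Over ω-words, a bounded universal quantifier has finitely many instances, so one prefix contains the witnesses of all of them. In general there are infinitely many instances, and we use the finiteness of $\equiv_k$ instead.

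**Lemma 3.4.** $[\![\mathrm{coSafetyFO}]\!]_{\mathcal C}\subseteq[\![\mathrm{FO}]\!]_{\mathcal C}\cap\mathrm{coSAFETY}_{\mathcal C}$.

*Proof.* We prove two claims for every coSafetyFO formula $\varphi$ and every tuple $\bar a$ of positions.

(a) If $u\models\varphi(\bar a)$, then $uv\models\varphi(\bar a)$ for every word $v$.

(b) If a trace $\sigma$ satisfies $\varphi(\bar a)$, then so does some prefix of $\sigma$ containing $\bar a$.

Together with (T2), these give the lemma. Claim (a) follows by induction, because appending $v$ keeps all existential witnesses and does not change the range of any universal quantifier.

We prove (b) by induction too. Atoms, disjunctions and existential quantifiers are immediate. For a conjunction, take the longer of the two prefixes and use (a).

Suppose that $\sigma\models\forall y(a<y<b\to\chi(\bar a,y))$, where $a$ and $b$ occur in $\bar a$, and let $k$ be the rank of $\chi$. Fix $t_0$ above $\bar a$. By induction and (a), for each $s\in(a,b)$ there is $t_s>t_0$ with $\sigma[0,t_s)\models\chi(\bar a,s)$. If

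$$(\sigma[0,t_0),\bar a,s)\equiv_k(\sigma[0,t_0),\bar a,s'),$$

then appending $\sigma[t_0,t_s)$ to both sides shows that $t_s$ also works for $s'$. By Proposition 2.3(1), finitely many bounds therefore cover all of $(a,b)$. By (a), any $t\ge t_0$ above these bounds works for all $s$ at once. ∎

For an FO sentence $\psi$, let $\mathrm{Pre}(\psi)$ be the class of traces that have a prefix satisfying $\psi$.

**Lemma 3.5.** Every language in $[\![\mathrm{FO}]\!]_{\mathcal C}\cap\mathrm{coSAFETY}_{\mathcal C}$ equals $\mathrm{Pre}(\psi)\cap\mathcal C$ for some FO sentence $\psi$.

*Proof.* Let the language be defined by a sentence $\varphi$ of rank $k$. Call a word $u$ *good* if $u\rho\models\varphi$ for all $\rho\in\mathcal C$. By Proposition 2.3, the good words form a union of $\equiv_k$-classes, so they are defined by a sentence $\psi$. Every member of the language has a good prefix. Conversely, a trace of $\mathcal C$ with a good prefix satisfies $\varphi$, by (T1). ∎

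## 4. coSafetyFO captures first-order co-safety languages in linear size

The sentence of Lemma 3.5 lists $\equiv_k$-classes, of which there are nonelementarily many. In this section we avoid describing all good prefixes. We look instead for a stretch of the trace that can be repeated forever to produce a model of $\varphi$.

We begin by fitting $\mathrm{Pre}(\psi)$ into the grammar of coSafetyFO. The treatment of position $0$ in Lemma 3.3 duplicates subformulas, so a different one is needed.

**Lemma 4.1.** For every FO sentence $\psi$, some coSafetyFO formula of size $O(|\psi|)$ defines $\mathrm{Pre}(\psi)$ over all traces.

*Proof.* Put $\psi$ in negation normal form and take fresh variables $x,y,y'$. We represent the interval $[x,y)$ by $(x,y]$, with $y$ standing for $x$. Let $\widehat\psi$ result from the replacements

$$\begin{aligned}
\exists z\,\chi&\ \mapsto\ \exists z(x<z\wedge(z<y\vee z=y)\wedge\widehat\chi),\\
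\forall z\,\chi&\ \mapsto\ \forall z(x<z<y'\to(y<z\vee\widehat\chi)),\\
z<w&\ \mapsto\ w\ne y\wedge(z=y\vee z<w),\\
P(z)&\ \mapsto\ (z=y\wedge P(x))\vee(z\ne y\wedge P(z)).
\end{aligned}$$

Equalities are unchanged. For a negated atom, negate its replacement and push the negation inwards. Each replacement has constant overhead. Since traces have no last position, $\exists y(x<y\wedge\exists y'(y<y'\wedge\widehat\psi))$ is the required formula. ∎

Now fix an FO sentence $\varphi$, and let $k$ be the maximum of $2$ and its quantifier rank. In the rest of this section, the relations $\equiv_k$ and $\equiv_{2k}$ refer only to the letters occurring in $\varphi$.

Define $\varphi^<(c_1,\dots,c_k)$ as follows: each quantifier of $\varphi$ that lies in the scope of exactly $d$ other quantifiers is restricted to positions below $c_{d+1}$.

**Lemma 4.2.** Let $\tau=uv_1v_2\cdots$, where $v_i$ has a least position $c_{i-1}$ and $v_i\equiv_k v_1\equiv_k v_1v_1$ for all $i\ge1$. Then $\tau\models\varphi$ iff $\tau\models\varphi^<(c_1,\dots,c_k)$.

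*Proof.* We show by structural induction that a subformula in the scope of $d$ quantifiers agrees with its restricted version on all parameters $\bar a$ below $c_d$. Boolean cases are immediate, and $\forall$ is dual to $\exists$. It therefore suffices to show that if $\tau\models\chi(\bar a,s)$, where $\chi$ has rank less than $k$, then $\tau\models\chi(\bar a,s')$ for some $s'<c_{d+1}$.

Suppose that $s$ lies in $v_j$ with $j>d+1$. We have $v_{d+1}\cdots v_j\equiv_k v_{d+1}$. Hence some $s'$ in $v_{d+1}$ satisfies

$$(v_{d+1}\cdots v_j,s)\equiv_{k-1}(v_{d+1},s').$$

Prepend $(uv_1\cdots v_d,\bar a)$ to both sides. Append $v_{j+1}v_{j+2}\cdots$ on the left and the $\equiv_k$-equivalent word $v_{d+2}v_{d+3}\cdots$ on the right. This gives $(\tau,\bar a,s)\equiv_{k-1}(\tau,\bar a,s')$. ∎

A short formula can test the hypothesis of this lemma, because it only has to compare two intervals and never has to name their classes.

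**Lemma 4.3.** There is an FO formula $E(a,b,a',b')$ of size $O(|\varphi|)$ such that, for positions $a<b$ and $a'<b'$ of any word $\sigma$,

$$\sigma[a,b)\equiv_{2k}\sigma[a',b')\ \Longrightarrow\ \sigma\models E(a,b,a',b')\ \Longrightarrow\ \sigma[a,b)\equiv_k\sigma[a',b').$$

Its truth depends only on the two intervals.

*Proof.* For odd $i$, let $Q_i$ be $\forall s_i\in[a,b)\ \exists s_i'\in[a',b')$. For even $i$, let $Q_i$ be $\forall s_i'\in[a',b')\ \exists s_i\in[a,b)$. Put $R(z,z')=\bigvee_{i=1}^{2k}(z=s_i\wedge z'=s_i')$, and let $E$ be

$$Q_1\cdots Q_{2k}\ \forall z,z',w,w'\Big(R(z,z')\wedge R(w,w')\to(z<w\leftrightarrow z'<w')\wedge\bigwedge_{P\text{ in }\varphi}(P(z)\leftrightarrow P(z'))\Big).$$

The biconditionals join atoms, so the size is $O(|\varphi|)$.

The part after $Q_{2k}$ says that $s_i\mapsto s_i'$ is a partial isomorphism. Thus $E$ says that Duplicator wins the $2k$-round game in which Spoiler must alternate sides. This gives the first implication. For the second, simulate each round of the ordinary $k$-round game by two alternating rounds, with an arbitrary Spoiler move on the side that he did not choose. ∎

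**Theorem 4.4.** Every FO formula $\varphi(x)$ can be translated, in polynomial time, into a coSafetyFO formula $\varphi^\sharp(x)$ of size $O(|\varphi|)$ with the following property. For every looping time domain $\mathcal C$,

$$L_{\mathcal C}(\varphi)\text{ is co-safety}\iff L_{\mathcal C}(\varphi)=L_{\mathcal C}(\varphi^\sharp).$$

The translation and the constant depend neither on $\mathcal C$ nor on $\Sigma$.

*Proof.* We may assume that $\varphi$ is a sentence. Let $\varphi^\circ$ be

$$\begin{aligned}
\exists o,c_0,\dots,c_k\Big(&\neg\exists z\,(z<o)\ \wedge\ o<c_0<\dots<c_k\ \wedge\ \varphi^<(c_1,\dots,c_k)\\
&\wedge\ E(o,c_0,o,c_1)\ \wedge\ E(c_0,c_1,c_0,c_2)\\
&\wedge\ \forall a,b\,\Big(\bigvee_{i=1}^k(a=c_{i-1}\wedge b=c_i)\to E(c_0,c_1,a,b)\Big)\Big).
\end{aligned}$$

It contains three copies of $E$, so its size is $O(|\varphi|)$. The truth of its body depends only on the positions up to $c_k$. Hence a trace satisfies $\varphi^\circ$ iff it belongs to $\mathrm{Pre}(\varphi^\circ)$. Let $\varphi^\sharp$ be the formula that Lemma 4.1 gives for $\varphi^\circ$.

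The implication from right to left is Lemma 3.4. For the other one, assume that $L_{\mathcal C}(\varphi)$ is co-safety. We show that $\varphi$ and $\varphi^\circ$ agree on $\mathcal C$.

($\subseteq$) In fact every trace $\sigma$ that satisfies $\varphi$ satisfies $\varphi^\circ$. Both are first-order sentences, so by the Löwenheim–Skolem theorem we may assume that $\sigma$ is countable.

Choose an unbounded sequence $0<t_0<t_1<\cdots$. Colour each pair $i<j$ by the $\equiv_{2k}$-classes of $\sigma[0,t_i)$ and $\sigma[t_i,t_j)$. Ramsey's theorem gives an infinite homogeneous subsequence $c_0<c_1<\cdots$. By Lemma 4.3, it satisfies the three conjuncts containing $E$. Lemma 4.2, applied with $v_i=\sigma[c_{i-1},c_i)$, gives $\varphi^<(c_1,\dots,c_k)$.

($\supseteq$) Let $\sigma\in\mathcal C$ satisfy $\varphi^\circ$ with witnesses $c_0,\dots,c_k$. Put $u=\sigma[0,c_0)$ and $v_i=\sigma[c_{i-1},c_i)$. Lemma 4.3 yields

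$$u\equiv_k uv_1,\qquad v_i\equiv_k v_1\equiv_k v_1v_2\equiv_k v_1v_1.\tag{3}$$

The trace $\tau=uv_1\cdots v_k\,v_k^\omega$ is in $\mathcal C$ by (T1)–(T3). It agrees with $\sigma$ below $c_k$, so it satisfies $\varphi^<(c_1,\dots,c_k)$. By Lemma 4.2, $\tau\models\varphi$.

By co-safety, there is $m$ such that the prefix $w=uv_1\cdots v_k\,v_k^m$ satisfies $w\rho\models\varphi$ for all $\rho\in\mathcal C$. By (3), $w\equiv_k u$. Take $\rho=\sigma[c_0,\infty)$, which is in $\mathcal C$ by (T1). Then $\sigma=u\rho\equiv_k w\rho$, so $\sigma\models\varphi$. ∎

The standard translation of LTL with past into FO is linear. Consequently, a formula of LTL with past that defines a co-safety language of ω-words also has an equivalent coSafetyFO formula of linear size.

## 5. coSafetyTL captures first-order co-safety languages

By Lemma 3.5, it remains to express $\mathrm{Pre}(\psi)$ in coSafetyTL. Propositions 2.4 and 2.5 provide a temporal formula that tests $\psi$ inside a window $\sigma[0,t]$. That formula contains negations, and it refers to the end of the window, which is not marked in $\sigma$.

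We shall cut the window into boundedly many cells. On each cell, both the truth and the falsity of every subformula will be certified by coSafetyTL formulas evaluated in the whole of $\sigma$.

### 5.1. Simple formulas

A formula is *simple* if it is built from $\top$ and letters by $\neg$, $\wedge$, and those applications $\mathsf U(\alpha,\beta,\gamma)$ and $\overline{\mathsf U}(\alpha,\beta,\gamma)$ for which $\neg\alpha\wedge\beta\to\gamma$ is valid. Binary *until*, binary *since* and $\Gamma^-$ meet this condition, because there $\beta=\alpha$.

Stavi's modality can be expressed as well:

$$\alpha\,\mathsf U^s\beta\ \equiv\ (\alpha\,\mathsf U\,\alpha)\wedge\neg\big(\alpha\,\mathsf U\,(\alpha\wedge\neg(\alpha\,\mathsf U\,\alpha))\big)\wedge(\top\,\mathsf U\,\neg\alpha)\wedge\neg(\alpha\,\mathsf U\,\neg\alpha)\wedge\mathsf U(\alpha,\beta,\neg\alpha\wedge\beta).$$

To check this at $t$, let $H=\{s>t:\alpha\text{ holds throughout }(t,s]\}$. The first two conjuncts say that $H$ is nonempty and has no maximum. The next two say that the set of positions above $H$ is nonempty and has no minimum. So $H$ ends at a gap, where $\mathsf K^+\neg\alpha$ holds. Given this, the last conjunct says that $\beta$ holds for a while after the gap.

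Hence the formulas in Propositions 2.4 and 2.5 can be taken to be simple.

For a simple formula $\mathsf U(\alpha,\beta,\gamma)$, call a position *idle* if it satisfies $\iota=\alpha\wedge\neg\gamma$. By simplicity, every non-idle position satisfies $\gamma\vee(\neg\alpha\wedge\neg\beta)$. The next two lemmas say that such a position settles the formula, while idle positions pass its value along.

**Lemma 5.1.** Let $\alpha,\beta,\gamma$ be arbitrary formulas, and let $s>t$ satisfy $\gamma\vee(\neg\alpha\wedge\neg\beta)$. Then $\mathsf U(\alpha,\beta,\gamma)$ holds at $t$ iff it has a witness in $(t,s]$. If it fails at $t$, then $(t,s]$ contains a $(\neg\alpha,\neg\beta)$-pair.

*Proof.* If $s$ satisfies $\neg\alpha\wedge\neg\beta$, then it forms such a pair with itself, and no witness lies beyond $s$. Otherwise $s$ satisfies $\gamma$. Then either $s$ is a witness, or $(t,s)$ contains such a pair, which rules out all witnesses beyond $s$. ∎

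**Lemma 5.2.** Let $\varphi=\mathsf U(\alpha,\beta,\gamma)$ be simple. Let $t$ be a position and $b>t$ a site such that all of $(t,b)$ is idle.

1. If $b$ is a position, then $\varphi$ holds at $t$ iff $\gamma\vee(\alpha\wedge\varphi)$ holds at $b$.
2. If $b$ is a gap, then $\varphi$ holds at $t$ iff, for some position $s>b$, one of the formulas $\alpha\wedge\varphi$ and $\beta\wedge\varphi$ holds throughout $(b,s)$.

*Proof.* An idle position is neither a witness nor the first member of a $(\neg\alpha,\neg\beta)$-pair.

(1) If $b$ satisfies $\gamma$, both sides are true. If $b$ is idle, then $t$ and $b$ have the same witnesses. Otherwise $b$ satisfies $\neg\alpha\wedge\neg\beta\wedge\neg\gamma$, and both sides are false.

(2) Let $s$ be a witness for $t$. Then $s>b$, and $\varphi$ holds throughout $(b,s)$. If $\alpha$ holds for a while after $b$, we are done. Otherwise each position of $(b,s)$ is preceded in $(b,s)$ by one satisfying $\neg\alpha$, and so it satisfies $\beta$.

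Conversely, suppose that $\alpha\wedge\varphi$ holds throughout $(b,s)$. Pick $q\in(b,s)$. Since $\alpha$ holds throughout $(t,q]$, a witness for $q$ is a witness for $t$.

In the remaining case, $\beta\wedge\varphi$ holds throughout $(b,s)$ and $\alpha$ fails at some $q\in(b,s)$. Then $q$ satisfies $\gamma$ by simplicity. It is a witness for $t$, because $\alpha$ holds throughout $(t,b)$ and $\beta$ holds throughout $(b,q)$. ∎

### 5.2. Patterns and readings

Two formulas are *exclusive* if no position of any word satisfies both.

**Definition 5.3 (Pattern).** A *pattern* is a finite sequence of at least two *marks*, with a *stretch* between each two consecutive ones. Each mark is a *point mark* or a *gap mark*, and the first and last are point marks. The point marks and the stretches are the *cells*.

Each mark and each stretch has a *label*, which is a finite set of coSafetyTL formulas. The label of a gap mark contains only formulas of the forms $\mathsf K^+\theta$ and $\mathsf K^-\theta$. Moreover, each gap mark must be *pinned* by exclusive formulas $\eta,\eta'$, in one of two ways:

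- $\eta$ is in the label of the preceding stretch and $\mathsf K^+\eta'$ is in that of the mark; or
- $\eta$ is in the label of the following stretch and $\mathsf K^-\eta'$ is in that of the mark.

A *match* in a trace $\sigma$ assigns to the marks sites $0=z_0<\dots<z_n$ of the prescribed kinds. The label of the $i$-th mark must hold at $z_i$, and that of the $i$-th stretch must hold throughout $(z_{i-1},z_i)$. All labels are evaluated in $\sigma$. The *window* of the match is the word $\sigma[0,z_n]$.

**Definition 5.4 (Reading).** A *reading* of a simple formula $\varphi$ on a cell is an exclusive pair $(\varphi^+,\varphi^-)$ of coSafetyTL formulas with the following property. For every match in every trace $\sigma$, with window $W$, and every position $t$ in that cell,

$$W,t\models\varphi\ \Longrightarrow\ \sigma,t\models\varphi^+,\qquad W,t\not\models\varphi\ \Longrightarrow\ \sigma,t\models\varphi^-.$$

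By exclusiveness, both implications are equivalences.

A *refinement* of a pattern $\pi$ is a pattern obtained by adding formulas to labels and inserting marks into stretches. When a mark is inserted, both halves inherit the label of the stretch, and so does the new mark if it is a point mark. Old gap marks then remain pinned. Forgetting the new marks turns a match of the refinement into a match of $\pi$ with the same window. Therefore refinements inherit readings.

A *split* of $\pi$ is a finite set of refinements such that every match of $\pi$ extends to a match of one of them. Splitting the members of a split gives a split again.

**Lemma 5.5.** For every simple formula $\varphi$, every pattern has a split in each member of which $\varphi$ has a reading on every cell.

*Proof.* We use induction on $\varphi$. The pairs $(\top,\bot)$ and $(p,\neg p)$ read $\top$ and $p$. The pair $(\alpha^-,\alpha^+)$ reads $\neg\alpha$. After splitting for $\alpha$ and then for $\beta$, the pair $(\alpha^+\wedge\beta^+,\alpha^-\vee\beta^-)$ reads $\alpha\wedge\beta$.

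Let $\varphi=\mathsf U(\alpha,\beta,\gamma)$. By induction, we may start from a pattern in which $\alpha,\beta,\gamma$, and hence $\iota$, have readings on all cells. Simple formulas, and thus idleness, are always evaluated in the window.

We treat the stretches of this starting pattern from last to first. On reaching the stretch between marks $a$ and $b$, we assume that $\varphi$ has readings on all cells from $b$ onwards. This is true initially, since $(\bot,\top)$ reads $\varphi$ on the last mark. We also write $a$ and $b$ for the sites that a match assigns to these marks.

*Step 1: fix the value that enters from $b$.* If $b$ is a point mark, then $\chi=\gamma\vee(\alpha\wedge\varphi)$ has a reading on it. Split the pattern in two, by adding either $\chi^+$ or $\chi^-$ to the label of $b$.

If $b$ is a gap mark, do the following for $\chi=\alpha\wedge\varphi$ and then for $\chi=\beta\wedge\varphi$. Take a reading of $\chi$ on the stretch that follows $b$, and split the pattern in two:

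- either add $\mathsf K^+\chi^-$ to the label of $b$;
- or insert a point mark into that stretch and add $\chi^+$ to the label of the first half.

This is a split, because $\chi$ either fails arbitrarily soon after $b$ or holds for a while after $b$.

In each resulting pattern, the condition at $b$ in Lemma 5.2 has the same truth value in all matches. Let $\kappa$ be $(\top,\bot)$ if it is true, and $(\bot,\top)$ otherwise.

*Step 2: separate the idle end of the stretch.* From now on, superscripts $\pm$ refer to the readings on the stretch between $a$ and $b$.

Given a match, let $d$ be the least site with $a\le d\le b$ such that all of $(d,b)$ is idle. It exists, because $b$ has this property and so does the infimum of all sites that have it. We make one refinement for each of the following cases.

| Case | Refinement |
|---|---|
| $d=a$ | Add $\iota^+$ to the label of the stretch. |
| $a<d<b$, $d$ a non-idle position | Insert a point mark with $\iota^-$, and add $\iota^+$ to the second half. |
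| $a<d<b$, $d$ an idle position | Insert a point mark with $\mathsf K^-\iota^-$, and add $\iota^+$ to the second half. |
| $a<d<b$, $d$ a gap | Insert a gap mark with $\mathsf K^-\iota^-$, and add $\iota^+$ to the second half. |
| $d=b$ | Add $\mathsf K^-\iota^-$ to the label of $b$. |

The new gap mark is pinned by $\iota^+,\iota^-$. In the last three cases, minimality of $d$ gives a non-idle position in $(c,d)$ for every site $c$ with $a\le c<d$. So $\mathsf K^-\iota^-$ holds at $d$, and the five refinements form a split.

*Step 3: define the readings.* Take any match of one of these refinements. Let $d$ now denote $a$ in the first case, $b$ in the last, and the site of the inserted mark otherwise. Let $t$ be a position with $a\le t<b$.

If $t\ge d$, the label $\iota^+$ ensures that all of $(t,b)$ is idle. By Lemma 5.2, $\kappa$ reads $\varphi$ on these cells.

If $t<d$, the label at $d$ ensures that some $s\in(t,b)$ is non-idle. We claim that

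$$\big(\ \mathsf U(\alpha^+,\beta^+,\gamma^+),\ \ \mathsf M(\alpha^-,\beta^-,\gamma^-)\ \big)\tag{4}$$

reads $\varphi$ on these cells. The pair is exclusive: by monotonicity its first member implies $\mathsf U(\neg\alpha^-,\neg\beta^-,\neg\gamma^-)$, which contradicts the second member by (2).

The interval $(t,s]$ is contained in $(a,b)$. On it, the triple $(\alpha,\beta,\gamma)$ evaluated in $W$ therefore agrees with both $(\alpha^+,\beta^+,\gamma^+)$ and $(\neg\alpha^-,\neg\beta^-,\neg\gamma^-)$ evaluated in $\sigma$. By Lemma 5.1, $\mathsf U$ has the same value at $t$ for all three triples.

So if $W,t\models\varphi$, the first member of (4) holds at $t$. Otherwise $\mathsf U(\neg\alpha^-,\neg\beta^-,\neg\gamma^-)$ fails at $t$, and Lemma 5.1 gives an $(\alpha^-,\beta^-)$-pair in $(t,s]$. By (2), the second member holds at $t$.

Now $\varphi$ has readings on all cells from $a$ onwards, and we continue with the preceding stretch. This completes the case of $\mathsf U$.

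The argument used nothing about the part of $\sigma$ outside the window, and the definition of a pattern is symmetric. Its mirror image, which treats the stretches from first to last, proves the case of $\overline{\mathsf U}$. ∎

### 5.3. From patterns to formulas

A temporal formula cannot quantify over gaps. Pinning lets it find each gap of a match from a neighbouring position.

**Lemma 5.6.** For every pattern, some coSafetyTL formula holds at $0$ in exactly those traces in which the pattern has a match. If the pattern has no gap marks, this formula is built from the labels by conjunction and binary $\mathsf U$.

*Proof.* First insert a new point mark on each side of every gap mark. If the gap mark is pinned by $\eta,\eta'$, add $\eta'$ to the new mark on the side opposite to $\eta$. On that side, $\eta'$ holds arbitrarily close to the gap. So every match extends, by choosing the new positions close enough to their gaps.

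Identify each label with its conjunction, and let $A_0,\dots,A_n$ be the labels of the point marks. We define formulas $\Theta_i$ saying that the pattern from the $i$-th point mark onwards can be matched starting at the current position. The required formula is $\Theta_0$.

Put $\Theta_n=A_n$. If point marks $i$ and $i+1$ are separated by a single stretch with label $\delta$, put

$$\Theta_i=A_i\wedge(\delta\,\mathsf U\,\Theta_{i+1}).$$

Otherwise they are separated by a stretch with label $\delta$, a gap mark, and a stretch with label $\delta'$. Suppose first that the gap mark is pinned in the first way. Then $\delta$ and $\eta'$ are exclusive, and $A_{i+1}$ implies $\eta'$. Let $X^-$ and $X^+$ consist of $\top$ together with those $\theta$ for which $\mathsf K^-\theta$, respectively $\mathsf K^+\theta$, labels the gap mark. Define

$$G=(\delta\,\mathsf U\,\delta)\ \wedge\ \Big(\eta'\,\mathsf M\,\big(\delta\wedge\bigwedge_{\theta\in X^-}\delta\,\mathsf U\,(\delta\wedge\theta)\big)\Big)\ \wedge\ \bigwedge_{\theta\in X^+}\mathsf M(\eta',\theta,\delta).$$

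We claim that, for positions $t<t'$ with $\eta'$ true at $t'$, the following are equivalent.

(i) Some gap $g$ between $t$ and $t'$ satisfies the label of the gap mark, with $\delta$ true throughout $(t,g)$ and $\delta'$ true throughout $(g,t')$.

(ii) $G$ holds at $t$, and $(t,t')$ contains no $(\neg\delta,\neg\delta')$-pair.

Assume (i). There is clearly no such pair, and $\delta\,\mathsf U\,\delta$ holds because $(t,g)$ is nonempty. Since $\mathsf K^+\eta'$ holds at $g$, the second conjunct of $G$ constrains only positions of $(t,g)$. These satisfy its right argument, because each $\theta\in X^-$ holds arbitrarily close below $g$. For the third conjunct, $(g,s)$ contains an $(\eta',\theta)$-pair for every $s>g$ and $\theta\in X^+$, while the positions of $(t,g)$ satisfy $\delta$.

Assume (ii). Let $H$ be the set of $s>t$ such that $\eta'$ holds nowhere in $(t,s]$. Let $H'$ consist of the other positions after $t$, so that $t'\in H'$. The first conjunct of $G$ shows that $H$ is nonempty.

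The right argument of the second conjunct holds throughout $H$. It would also hold at a minimum of $H'$, which would then satisfy both $\delta$ and $\eta'$. So $H'$ has no minimum. That argument also says that $\delta$ holds throughout $H$, and that for each $\theta\in X^-$ every element of $H$ is followed in $H$ by one satisfying $\theta$. Thus $H$ has no maximum, $H$ and $H'$ meet at a gap $g<t'$, and $\mathsf K^-\theta$ holds at $g$ for all $\theta\in X^-$.

By the definition of $H$, there are positions $s$ satisfying $\eta'$, and hence $\neg\delta$, arbitrarily soon after $g$. For each such $s$ and each $\theta\in X^+$, the third conjunct gives an $(\eta',\theta)$-pair in $(t,s)$, which must lie in $(g,s)$. Hence $\mathsf K^+\theta$ holds at $g$. Finally, every position of $(g,t')$ is preceded there by one satisfying $\neg\delta$, so it satisfies $\delta'$. This proves (i).

By the claim, we can put

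$$\Theta_i=A_i\wedge G\wedge\mathsf U(\delta,\delta',\Theta_{i+1}).$$

If the gap mark is pinned in the second way, then $A_i$ implies $\eta'$. Obtain $\overline G$ from $G$ by mirroring the displayed modalities, replacing $\delta$ by $\delta'$, and exchanging $X^-$ with $X^+$. The mirror image of the claim shows that

$$\Theta_i=A_i\wedge\mathsf U(\delta,\delta',\overline G\wedge\Theta_{i+1})$$

is correct. ∎

**Lemma 5.7.** For every FO sentence $\psi$, the class $\mathrm{Pre}(\psi)$ is definable in coSafetyTL over all traces, and in $\mathrm{coSafetyTL_c}$ over all Dedekind-complete traces.

*Proof.* Let $\psi'$ be $\psi$ with its quantifiers restricted to positions that are not last. Then $\sigma[0,t]\models\psi'$ iff $\sigma[0,t)\models\psi$, for every $t>0$. By Proposition 2.4, there is a simple formula $\varphi$ that holds at the first position of a window iff the window satisfies $\psi'$.

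Start from the pattern with two marks and empty labels. Its windows are all the words $\sigma[0,t]$ with $t>0$. Apply Lemma 5.5 to $\varphi$. In each resulting pattern, add to the first mark the formula $\varphi^+$ from the reading on that mark. A trace is in $\mathrm{Pre}(\psi)$ iff one of these finitely many patterns has a match in it. The disjunction of the formulas of Lemma 5.6 proves the first statement.

For the second, take $\varphi$ from Proposition 2.5, and discard the patterns with gap marks, which have no match in a Dedekind-complete trace. The pair (4) for $\alpha\,\mathsf U\,\gamma$, and its mirror image for $\Gamma^-\alpha$, are

$$(\alpha^+\,\mathsf U\,\gamma^+,\ \alpha^-\,\mathsf M\,\gamma^-)\qquad\text{and}\qquad(\Gamma^-\alpha^+,\ \mathsf K^-\alpha^-).$$

The other steps of the construction introduce only the modalities $\mathsf K^+$, $\mathsf K^-$ and binary $\mathsf U$. It remains to remove binary $\mathsf M$, which we do with the equivalence

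$$\alpha\,\mathsf M\,\gamma\ \equiv\ \mathsf K^+\alpha\ \vee\ \gamma\,\mathsf U\,\big(\gamma\wedge(\alpha\vee\mathsf K^+\alpha)\big).$$

The right side implies the left by the definitions. Conversely, suppose that the left side holds at $t$. By Dedekind completeness, the $\alpha$-positions after $t$ have an infimum $c$ that is a position. If $c=t$, then $\mathsf K^+\alpha$ holds at $t$. Otherwise $\gamma$ holds throughout $(t,c]$, and $\alpha\vee\mathsf K^+\alpha$ holds at $c$. ∎

We can now close the cycle of inclusions.

**Theorem 5.8.** For every time domain $\mathcal C$,

$$[\![\mathrm{FO}]\!]_{\mathcal C}\cap\mathrm{coSAFETY}_{\mathcal C}=[\![\mathrm{coSafetyFO}]\!]_{\mathcal C}=[\![\mathrm{coSafetyTL}]\!]_{\mathcal C}.$$

If $\mathcal C$ is Dedekind complete, these classes also equal $[\![\mathrm{coSafetyTL_c}]\!]_{\mathcal C}$.

*Proof.* Lemmas 3.3 and 3.4 give the inclusions from right to left, and $\mathrm{coSafetyTL_c}$ is a fragment of coSafetyTL. By Lemmas 3.5 and 5.7, the first class is contained in $[\![\mathrm{coSafetyTL}]\!]_{\mathcal C}$, and in $[\![\mathrm{coSafetyTL_c}]\!]_{\mathcal C}$ when $\mathcal C$ is Dedekind complete. ∎

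Let SafetyFO, SafetyTL and $\mathrm{SafetyTL_c}$ consist of the negations of the formulas of the corresponding co-safety logics. Complementation gives the following.

**Corollary 5.9.** Theorems 4.4 and 5.8 hold, under the same hypotheses, for safety languages and these three logics.

## 6. Comparison with related fragments

### 6.1. coSafetyLTL over ω-words

Theorem 5.8 contains (1). Over ω-words, $\mathsf K^+\alpha$ and $\mathsf K^-\alpha$ are false, and $\Gamma^-\alpha$ is true exactly at the nonzero positions. An outermost $\Gamma^-\alpha$ can thus be replaced by $\top$ if it lies under an *until*, and by $\bot$ otherwise. Only strict *until* remains. It is positively interdefinable with *tomorrow* and non-strict *until*, which are the modalities of coSafetyLTL.

Cimatti et al. ask whether coSafetyFO has a polynomial translation into coSafetyLTL [CGG+23, Section 6.1]. The standard argument for full FO adapts to show that it does not. In particular, Theorem 4.4 has no analogue with coSafetyLTL as the target.

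**Proposition 6.1.** There is no elementary function $f$ such that every coSafetyFO formula $\varphi(x)$ is equivalent over ω-words to an LTL formula of size at most $f(|\varphi|)$.

*Proof.* Suppose that $f$ exists. Let $\psi$ be an FO sentence and $e$ a fresh letter. Consider the ω-words in which $e$ occurs, and whose part before the first $e$ is a nonempty model of $\psi$. By Lemma 4.1, this language has a coSafetyFO formula of size $O(|\psi|)$. It therefore has an LTL formula of some elementary size $m$, and a Büchi automaton with $2^{O(m)}$ states [VW94].

Remove the cycles before the first $e$ from an accepting run. This shows that if $\psi$ has a finite model, it has one of length $2^{O(m)}$. Exhaustive search then decides satisfiability of FO over finite words in elementary time, contradicting Stockmeyer's theorem [Sto74]. ∎

### 6.2. Smaller fragments over the reals

**Proposition 6.2.** Over the traces on $\mathbb R_{\ge0}$, already with one letter $p$, omitting any one of $\mathsf U,\mathsf K^+,\mathsf K^-,\Gamma^-$ from $\mathrm{coSafetyTL_c}$ strictly reduces its expressive power.

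*Proof.* Without $\mathsf U$, truth at the positions of $[0,1)$ depends only on $\sigma[0,1)$. So $\top\,\mathsf U\,p$ is not expressible.

For the other cases, let $\sigma_0,\sigma_1,\sigma_2$ be the traces in which $p$ holds exactly on

$$\mathbb N,\qquad\{0\}\cup\{2^m:m\in\mathbb Z\},\qquad\{0\}\cup\{2^m(2-2^{-j}):m\in\mathbb Z,\ j\ge0\},$$

respectively, where $j$ ranges over the integers. A nonzero position has kind $o$ if $p$ fails there, kind $i$ if it is an isolated $p$-position, and kind $\ell$ otherwise. Kind $\ell$ occurs only in $\sigma_2$, at the powers of two.

By induction, in each trace the value $\theta_\kappa$ of a formula $\theta$ at a nonzero position depends only on its kind $\kappa$, as follows.

- At every kind, $\alpha\,\mathsf U\,\gamma$ has value $\alpha_o\wedge(\gamma_o\vee\gamma_i\vee[\alpha_i\wedge\gamma_\ell])$. The bracket is present only in $\sigma_2$.
- At every kind, $\mathsf K^+\alpha$ has value $\alpha_o$.
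- At kinds $o$ and $i$, both $\mathsf K^-\alpha$ and $\Gamma^-\alpha$ have value $\alpha_o$. At kind $\ell$, they have values $\alpha_o\vee\alpha_i$ and $\alpha_o\wedge\alpha_i$, respectively.

At position $0$, the two past modalities are false. In $\sigma_0$, the first two rules also apply at $0$. In $\sigma_1$ and $\sigma_2$, all kinds that are present accumulate at $0$. There, $\mathsf K^+\alpha$ holds iff $\alpha$ holds at some kind, and $\alpha\,\mathsf U\,\gamma$ holds iff $\alpha$ holds at all kinds and $\gamma$ at some kind.

*Without $\mathsf K^+$.* The values $\theta_o,\theta_i$ are the same in $\sigma_0$ and $\sigma_1$. Hence truth at $0$ transfers from $\sigma_1$ to $\sigma_0$. This fails for $\mathsf K^+p$.

*Without $\mathsf K^-$.* By induction, $\theta_\ell$ implies $\theta_i$ in $\sigma_2$. So the bracket is redundant, and $\theta_o,\theta_i$ are the same in $\sigma_1$ and $\sigma_2$. Hence truth at $0$ transfers from $\sigma_2$ to $\sigma_1$. This fails for $\top\,\mathsf U\,\mathsf K^-p$.

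*Without $\Gamma^-$.* By induction, $\theta_i$ implies $\theta_\ell$ in $\sigma_2$, and truth at kinds $o$ and $i$ transfers from $\sigma_1$ to $\sigma_2$. Hence so does truth at $0$. This fails for $(\Gamma^-\neg p)\,\mathsf U\,\top$. ∎

### 6.3. Other normal forms and sources of the techniques

Over ω-words, Lemma 3.5 is essentially the characterization by Thomas [Tho88]. The link between bounded universal quantifiers and preservation under end extensions goes back to Feferman [Fef68]. Preservation theorems can force nonelementary growth in formula size [DGKS07], and Theorem 4.4 shows that this one does not.

The proof of Theorem 4.4 combines several older ideas. Ramsey factorizations are due to Büchi [Büc62]. Bounding successive quantifiers by successive indiscernibles comes from Paris and Harrington [PH77]. Sharing one subformula through a universal quantifier is a standard device [Sto74]. Kupferman and Lampert [KL06] obtained smaller automata for safety properties by accepting only some of the decisive prefixes, and we apply that idea to formulas.

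Our patterns are variants of the decomposition formulas of [GPSS80, Rab14] and the partition formulas of [Rab18]. The latter paper also uses a two-phase *until*, and the gap-free case of Lemma 5.6 is the usual translation of such formulas. In those works, the labels are temporal formulas with unrestricted negation. Readings and pinned gaps are what allow us to keep all labels positive. Certifying truth and falsity separately is in the spirit of the informative prefixes of [KV01].

## 7. Conclusions

The fragment coSafetyFO captures the first-order definable co-safety languages over every time domain. So does a temporal logic with four positive modalities, and over Dedekind-complete domains one needs only *until* and three local modalities. Over looping domains, including ω-words and real signals, the first-order normal form costs only a constant factor in size.

Two questions remain open. The proof of Theorem 4.4 uses (T3) to build a periodic model, and we do not know whether the linear bound holds without that assumption. The translation also introduces linearly many variables, and we do not know whether a polynomial bound is possible with a fixed number of them.
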